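# Depth and control set the parallel processing capacity of optimally wired networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tasks that share representations interfere, which limits how many of them a network can execute at once. Here we ask how far the best wiring of a given number of hidden representations can raise this limit. We use the graph model of cross-talk, with $N$ inputs, $N$ outputs, all $N^2$ tasks, and a fixed number $L$ of hidden layers of width $W$. Suppose that multitasks are drawn uniformly, reward is all-or-nothing, and control chooses each task's route in view of the other tasks. We prove that the optimal effective capacity has order $\min\{N,W^{L/(L+1)}\}$ for every $L\ge2$. For one hidden layer with $2\le W\le N^2/8$, its order is $\sqrt{W/\log W}$. If routes are instead fixed in advance and $N\ge20W^{L/(L+1)}$, its order is $W^{L/(2L+2)}$. For controlled routes we also determine, within a factor $O(\log^2N)$, the width needed to execute every multitask of a given size. For multitasks of size $N$ this width is $\Theta(N^{1+1/L})$. Deep networks attain it by superposing many wirings on the same nodes.

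---

A network can serve many tasks with few representations, but it then has difficulty running those tasks together. Petri et al. [1] studied this trade-off by treating tasks as edges of a graph and interference-free sets of tasks as induced matchings. They distinguished the maximum capacity, reached on a few favourable task sets, from the *effective* capacity on task sets drawn by the environment. In their graph ensembles the second is much smaller than the first.

Two features of that work suggest a further question. First, it compares two extreme hidden layers. The minimal basis set has one representation per input, and no two tasks can run together once all input-output pairs are tasks. The tensor product has one representation per task and has no cross-talk. Second, its discussion of deep networks observes that extra layers give a task alternative routes, but also more places to collide. The authors expect the collisions to compound the limitation.

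Alon et al. [2] support that expectation with a bound for regular layered networks, and further constructions and hardness results appear in [3]. In their measure the degree is given and an adversary selects the routes. An agent is in a different position: the environment tells it which input to connect to which output, but does not prescribe the path. How many such requests can it meet at once, if a given budget of representations is wired as well as possible? To our knowledge this question has not been posed.

Here we answer it for every fixed depth. Each additional layer raises the exponent of the effective capacity, and choosing routes in context doubles that exponent. We then find the cost of handling every request. The Results state the theorems, and the Supplemental Materials prove them.

## Results

### Capacity of the best wiring

A *network* is a graph with layers $\mathcal I,V_1,\dots,V_L,\mathcal O$ and edges only between consecutive layers. There are $N$ inputs in $\mathcal I$ and $N$ outputs in $\mathcal O$, together called *terminals*. The network has *width* $W$ if each hidden layer $V_j$ has at most $W$ nodes. As in [1], a node stands for a whole representation.

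A *task* is any pair $(i,o)\in\mathcal I\times\mathcal O$. A *route* for it is a path from $i$ to $o$ with one node in each layer. Two routes are *independent* if they share no node and no edge joins them. These conditions exclude, respectively, the structural and functional dependence of [1].

A *multitask* is a set of tasks with distinct inputs and distinct outputs. It is *executable* if its tasks have pairwise independent routes. Control then activates those routes and silences all other nodes.

Let $p_\gamma$ be the probability that a uniformly random multitask of size $\gamma$ is executable. Restricting the draw to valid multitasks follows Section S6 of [1]. The expected all-or-nothing reward is $\phi_\gamma=\gamma p_\gamma$. We define the optimal effective capacity as
$$\Phi_L(N,W)=\max_{\text{networks}}\ \max_{1\le\gamma\le N}\phi_\gamma .$$
Throughout, $\asymp$ means equality up to positive factors depending only on $L$.

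### Depth raises the effective capacity

**Theorem 1.**

(a) For fixed $L\ge2$ and all $N,W\ge1$,
$$\Phi_L(N,W)\asymp\min\{N,\;W^{L/(L+1)}\}.$$

(b) For $2\le W\le N^2/8$,
$$\Phi_1(N,W)\asymp\sqrt{W/\log W}.$$

Take $W=N$, the width of the minimal basis set. One, two and three hidden layers then give capacities of order $\sqrt{N/\log N}$, $N^{2/3}$ and $N^{3/4}$. The sublinear growth found in [1] thus holds for every wiring of fixed depth, but the optimal exponent tends to one as the depth increases.

The logarithmic loss occurs only with a single hidden layer. It also makes the tensor product fragile. Width $N^2$ gives capacity $N$, whereas any wiring of width $N^2/8$ gives only $O(N/\sqrt{\log N})$.

### Fixed routes halve the exponent

Suppose now that each task has one designated route, whatever else is being performed. Interference is then described by a dependency graph $G_D$ on the $N^2$ tasks, as in [1]. Let $\Phi^{\rm fix}_L$ be the effective capacity, optimized over both the wiring and the designated routes.

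**Theorem 2.** For fixed $L\ge1$ and $N\ge20W^{L/(L+1)}$,
$$\Phi^{\rm fix}_L(N,W)\asymp W^{L/(2L+2)}.$$

In this range, for $L\ge2$, the capacity with controlled routes has the order of the square of the capacity with fixed routes.

### Width needed to execute every multitask

We return to controlled routes. Let $W_L(N,\gamma)$ be the least width at which some network executes *every* multitask of size $\gamma$. A new obstacle appears here, since an unfavourable set of active terminals can reach all the representations available to some task. Its cost is measured by
$$F_1=\min\{\gamma^3,N^2\},\qquad F_2=\min\{\gamma^2,(N\gamma)^{2/3}\},\qquad F_L=\min\{\gamma^2,N\}\quad(L\ge3).$$

**Theorem 3.** For fixed $L\ge1$ there are $c,C>0$ such that, for all $2\le\gamma\le N$,
$$c\,\big(\gamma^{1+1/L}+F_L\big)\le W_L(N,\gamma)\le C\,\big(\gamma^{1+1/L}+F_L\log^2N\big).$$
If $L\ge4$ and $N\le\gamma^2$, then $W_L(N,\gamma)\asymp\gamma^{1+1/L}+N$.

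Two hidden layers therefore have three regimes. Up to logarithms, the required width is $\gamma^{3/2}$ until $N=\gamma^{5/4}$, then $(N\gamma)^{2/3}$ until $N=\gamma^2$, and $\gamma^2$ afterwards.

For $L\ge4$ the guaranteed capacity jumps when the width becomes comparable to the number of inputs. It is $O(\sqrt W)$ for $W<N/2$ (Section S1). It has order $\min\{N,W^{L/(L+1)}\}$ once $W$ exceeds a sufficiently large constant times $N$.

### Superposed wirings attain the counting bound

The term $\gamma^{1+1/L}$ arises because different pairings of the same terminals need different sets of active hidden nodes. When every terminal is active, this counting bound is attained.

**Corollary 4.** For fixed $L\ge1$, $W_L(N,N)\asymp N^{1+1/L}$. Moreover, the smallest square 0–1 matrix containing every $N\times N$ permutation matrix as a submatrix, with rows and columns kept in order, has $\Theta(N^{3/2})$ rows.

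The closest earlier result we know concerns rearrangeable switching networks. Pippenger and Yao [4] built such networks with depth $L$ and $O(N^{1+1/L}(\log N)^{1/L})$ switches. Turning each switch into a hidden node gives the same bound on $W_L(N,N)$. Corollary 4 removes the logarithm in the present model. It makes no claim about the number of switches in their model.

The gain comes from sharing. A random wiring is very likely to serve most of a given multitask, and a polylogarithmic collection of independent wirings contains a suitable one for every multitask. We place all these wirings on the same nodes, at a constant-factor cost in width. When control activates the nodes of one wiring, every edge between hidden layers that belongs to another wiring has a silent endpoint.

## Discussion

Whether depth helps depends on what is held fixed. The bound of [2] fixes the degree and lets an adversary choose the routes. If we instead fix the repertoire of tasks and optimize the wiring, depth improves the exponent, even with fixed routes. Control has a separate effect. A dependency graph describes a network with fixed routes, and Theorems 1 and 2 show that this restriction can cost a power of the width.

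Several ingredients come from earlier work. Counting induced routes by their node sets is used in [2]. The requirement that no input be masked by others is the cover-free condition of Kautz and Singleton [5]. For that condition, the lower bound of order $\min\{\gamma^2,N\}$ and the upper bound $O(\gamma^2\log N)$ are classical [6]. The cubic order in $F_1$ is familiar from generalized cover-free families [7].

Our use of a correlation inequality in Theorem 1(b) follows lower bounds for group testing [8]. Repeatedly halving the unserved requests is standard in conflict resolution [9]. The labels that allow superposition are a simplified form of the graphs of Fischer et al. [10], which consist of many induced matchings of linear size. Related graphs have been used for shared communication channels [11]. Here they supply many independent wirings within one network.

The model is idealized. Interference is binary, any route is assumed able to carry its task, and control has no cost. We do not address whether learning would find these wirings. The constants are large, so the theorems describe scaling and give no useful estimates for small networks. The exact logarithmic factors in Theorem 3 remain open.

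## Methods

**Conventions.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and all constants may depend on $L$. We write $\kappa=W^{L/(L+1)}$. Complete wiring executes any single task, so both $\Phi_L$ and $\Phi_L^{\rm fix}$ are at least 1.

**Clean routings.** A node of $V_1$ is *clean* for a set $A$ of inputs if it has exactly one neighbour in $A$. It is *private* if it is clean for $\mathcal I$. The same terms apply to $V_L$ and outputs. Given a multitask $T$, a *clean routing* of $S\subseteq T$ is a family of independent routes for $S$ whose first and last hidden nodes are clean for the inputs and outputs of $T$.

**Parallel union.** Networks are placed in parallel by identifying their terminals and keeping their hidden nodes disjoint. Widths add. Clean routings of disjoint subsets of $T$ in different parts combine into one clean routing.

**Completion.** Suppose a network executes every multitask of size $\gamma$. Let $A$ and $B$ be sets of at most $\gamma$ inputs and outputs. Then every multitask contained in $A\times B$ has independent routes whose end hidden nodes are clean for $A$ and $B$. To see this, enlarge both sets to size $\gamma$ and extend the multitask to a perfect matching between them.

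**Probabilistic tools.** Besides Chebyshev's and the Chernoff–Hoeffding inequalities, we use two facts about independent bits of mean $\rho$. By Harris's inequality [12], the probability that several increasing events all occur is at least the product of their probabilities. By the Efron–Stein inequality [12], $\operatorname{Var}X\le\rho\sum_i\mathbb E(\Delta_iX)^2$, where $\Delta_iX$ is the change in $X$ on flipping bit $i$.

---

# Supplemental Materials

## S1. Limits that hold for every wiring

**Counting.** Fix $\gamma$ inputs and $\gamma$ outputs. Independent routes form an induced subgraph, so their hidden nodes determine the pairing of the terminals. At most $\binom W\gamma^L$ of the $\gamma!$ pairings are therefore executable, and
$$p_\gamma\le\frac{W^{L\gamma}}{(\gamma!)^{L+1}}\le\Big(\frac{e\kappa}{\gamma}\Big)^{(L+1)\gamma}.\tag{S1}$$
In particular $\phi_\gamma\le1$ for $\gamma\ge2e\kappa$, so $\Phi_L\le\min\{N,2e\kappa\}$. This is the upper bound in Theorem 1(a). Also, $p_\gamma=1$ forces $W\ge(\gamma/e)^{1+1/L}$.

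For the lower bound in Theorem 3 it remains to show $W=\Omega(F_L)$. Assume every multitask of size $\gamma$ is executable, and put $g=\lfloor\gamma/2\rfloor$.

**One hidden layer.** Given sets $A$ and $B$, a hidden node *serves* $(i,o)\in A\times B$ if $i$ and $o$ are its only neighbours in $A\cup B$. It is *dedicated* to the pair if it has no other neighbours at all. Each node serves at most one pair.

Suppose $W<N^2/4$ and $W<g^3/2$. By averaging, there are sets $A,B$ of size $g$ in which fewer than $g^2/4$ pairs have a dedicated node. Fewer than $g^2/2$ pairs are served by more than $g$ nodes. Hence some pair is served by at most $g$ nodes, none of them dedicated.

For each of these nodes, add one further neighbour to $A$ or $B$. Both sets still have size at most $\gamma$, and no node now serves the pair. This contradicts completion, so $W=\Omega(F_1)$.

**Two or more hidden layers.** If $W>g^2$ we are done. Otherwise put $m=\lfloor g^2/W\rfloor\ge g^2/(2W)$. Disjoint routes require $W\ge\gamma$, so $1\le m\le g$.

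At least $N/2$ inputs have at most $2W/N$ private neighbours each. Let $A$ consist of $g$ of them. Select the $m$ members of $A$ with the fewest neighbours that are clean for $A$. Together they have at most $mW/g\le g$ such neighbours. For each of these neighbours that is not private, add another adjacent input to $A$. The enlarged set has size at most $\gamma$, and all remaining clean neighbours of the selected inputs are private. Do the same for the outputs.

By completion, all $m!$ pairings of the selected terminals can be executed through private end nodes. Thus $2W/N\ge1$, which settles $L\ge3$. This also shows that $W<N/2$ forces $g^2<W$.

For $L=2$, the choice of private nodes determines the pairing. Hence $(m/e)^m\le m!\le(2W/N)^{2m}$, which gives $W^3\ge g^2N^2/(8e)$. ∎

## S2. Capacity of a single hidden layer

**Construction.** For $\gamma\ge2$, join each hidden node to each terminal independently with probability $1/\gamma$. A given node serves a given task of a given multitask with probability $\gamma^{-2}(1-1/\gamma)^{2\gamma-2}\ge(e\gamma)^{-2}$. The multitask is executable if all its tasks are served, so it fails with probability at most $\gamma\exp(-W/(e\gamma)^2)$.

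Taking $\gamma=\lfloor\sqrt{W/(2e^2\log W)}\rfloor$ and averaging gives a network with $p_\gamma\ge1/2$. If this $\gamma$ is below 2, use $\Phi_1\ge1$. This proves the lower bound in Theorem 1(b).

Taking instead $W=\lceil3e^2\gamma^3\log N\rceil$ permits a union bound over the at most $N^{2\gamma}$ multitasks. Together with the tensor product, of width $N^2$, this proves Theorem 3 for $L=1$.

**Lemma S1.** If $L=1$, $\gamma$ is sufficiently large, and $W\le\min\{N^2/8,\ \gamma^2\log\gamma/1600\}$, then $p_\gamma\le\gamma^{-1/2}$.

*Proof.* Call a pair in $A\times B$ *dead* if no node serves it. It stays dead when $A$ and $B$ grow. Form $A'$ and $B'$ by including each terminal independently with probability $\rho=\gamma/(2N)\le1/2$. We show that many pairs in $A'\times B'$ are dead.

*Removing large degrees.* Call a hidden node *heavy* if it has more than $h=10\rho^{-1}\log\gamma$ neighbours on one side. If it has $a>h$ neighbours there, exactly one is selected with probability at most $2a\rho e^{-a\rho}\le\gamma^{-9}$. So, except with probability $\gamma^{-6}$, no heavy node serves a pair.

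Delete the heavy nodes, and then keep only the $\lceil N/2\rceil$ terminals of least degree on each side. Their degrees are at most $2Wh/N\le\gamma\log^2\gamma$. Let $X$ count the dead pairs of selected terminals in this reduced network. Outside the exceptional event, these pairs are also dead in the original network.

*Mean.* Let node $x$ have $a_x$ input neighbours and $b_x$ output neighbours in the reduced network. Ignore nodes with $a_xb_x=0$, and put $s_x=a_x+b_x-2$. At least $N^2/4-W\ge N^2/8$ pairs have no common neighbour with $s_x=0$.

Condition on one such pair being selected. A common neighbour $x$ fails to serve it with probability $e^{-\ell_x}=1-(1-\rho)^{s_x}$. These events are increasing. By Harris's inequality, the pair is dead with probability at least $\exp(-\sum_x\ell_x)$, where the sum runs over its common neighbours. For $s_x\ge1$,
$$\ell_x\le\frac1{e^{\rho s_x}-1}\le\frac2{(\rho s_x)^2},\qquad a_xb_x\le\frac94s_x^2 .$$
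Thus $a_xb_x\ell_x\le5/\rho^2$. The average of $\sum_x\ell_x$ over the pairs under consideration is therefore at most
$$\frac{40W}{\rho^2N^2}=\frac{160W}{\gamma^2}\le\frac{\log\gamma}{10}.$$
Jensen's inequality gives $\mathbb EX\ge\rho^2(N^2/8)\gamma^{-1/10}=\gamma^{19/10}/32$.

*Variance.* Adding an input creates at most $|B'|$ new pairs. Each of its neighbours previously served at most one pair. Hence $X$ changes by at most $|B'|+\gamma\log^2\gamma$, and similarly for outputs. The Efron–Stein inequality gives $\operatorname{Var}X=O(\gamma^3\log^4\gamma)$. So $X\ge\gamma^{19/10}/64$, except with probability $O(\gamma^{-4/5}\log^4\gamma)$.

*Pairing.* Add or remove uniformly random terminals to turn $A',B'$ into independent uniform $\gamma$-sets $A,B$. Except with probability $e^{-\Omega(\gamma)}$, no removal is needed.

Suppose $A\times B$ has at least $\gamma^{19/10}/64$ dead pairs. The number of them in a uniform perfect matching has mean $\mu\ge\gamma^{9/10}/64$ and variance at most $\mu+\mu^2/(\gamma-1)$. It is zero with probability $O(\gamma^{-9/10})$. An executable multitask contains no dead pair, and the error probabilities sum to less than $\gamma^{-1/2}$. ∎

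We can now bound $\phi_\gamma$ when $2\le W\le N^2/8$. If the lemma does not apply, then $\gamma=O(\sqrt{W/\log W})$. If it applies and $\gamma\le2e\sqrt W$, then $\phi_\gamma\le\sqrt\gamma=O(W^{1/4})$. Larger $\gamma$ are covered by (S1). This completes Theorem 1(b).

## S3. Random switchboards

In Sections S3–S6, $L\ge2$.

A $(K,D)$-*switchboard* is a wiring of the hidden layers, described through auxiliary objects called *buses*. The buses form levels $U_1,\dots,U_{L-1}$, each a copy of $[K]\times[D]^{L-2}$. The first coordinate of a bus is its *block*, and the others are its *digits*.

- For $2\le j\le L-1$, layer $V_j$ has one node for each pair in $U_{j-1}\times U_j$ that agrees everywhere except possibly in digit $j-1$. The node is attached to both buses. Each such layer has $KD^{L-1}$ nodes.
- Layers $V_1$ and $V_L$ have any number of nodes, called *ports*. Each port is attached to an independent uniform bus, in $U_1$ and $U_{L-1}$ respectively.
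- A node of $V_j$ and a node of $V_{j+1}$ are adjacent exactly when they are attached to the same bus of $U_j$.

Paths that use no common bus share no hidden node, and no edge joins their hidden nodes. A bus of $U_1$ and a bus of $U_{L-1}$ in the same block are linked by a unique *chain* of buses, obtained by changing the digits in order. For $L=2$ a chain is a single bus. Every bus lies on a fraction $1/(KD^{L-2})$ of the chains.

**Lemma S2.** Fix $a\le K$ ports in $V_1$, another $a$ ports in $V_L$, and a set of at most $KD^{L-2}/4$ occupied buses. The probability that no path between the two sets of ports avoids the occupied buses is at most $\exp(-a^2/(64K))$.

*Proof.* At most a quarter of the chains meet an occupied bus. Call a bus of $U_1$ *good* if at least half of its chains are free. At least half of $U_1$ is good.

Reveal the attachments of the ports in $V_1$ one at a time. Let $J$ count the blocks in which a port has landed on a good bus. While $J<K/4$, the next port increases $J$ with probability at least $1/4$. The final value of $J$ thus stochastically dominates $\min\{Q,K/4\}\ge Q/4$, where $Q\sim\mathrm{Bin}(a,1/4)$.

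Free chains reach at least a fraction $J/(2K)$ of $U_{L-1}$. All $a$ ports in $V_L$ miss this set with probability at most
$$\mathbb E\,e^{-aQ/(8K)}=\Big(1-\tfrac14\big(1-e^{-a/(8K)}\big)\Big)^a\le e^{-a^2/(64K)}.\qquad∎$$

We will route at most $m$ tasks one after another, where $m$ need not be an integer. Suppose each fails with conditional probability at most $e^{-R}$, where $R\ge8$. A union bound over sets of failing tasks gives
$$\Pr[\text{at least }m/4\text{ failures}]\le2^me^{-Rm/4}\le e^{-Rm/8}.\tag{S2}$$

The next lemma connects terminals to ports. Put $\eta=1/208$, $M=\lceil2e^2/\eta\rceil$ and $C_1=48/\eta$.

**Lemma S3.** If $md\ge C_1\gamma\log N$, there are maps $h_1,\dots,h_d:[N]\to[M\gamma]$ with the following property. In every $\gamma$-set $A$, fewer than $m/8$ elements collide with some other element of $A$ under more than $\eta d$ of the maps.

*Proof.* Choose the maps uniformly at random. Fix $A$ and a subset $A_0$ of size $u=\lceil m/8\rceil$. Reveal all values on $A\setminus A_0$, and then the $ud$ values on $A_0$ one at a time. Each of the latter repeats an earlier value of the same map with conditional probability at most $1/M$.

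The number of colliding values on $A_0$ is at most twice the number of repeats. So if every element of $A_0$ collides more than $\eta d$ times, there are at least $r=\lceil\eta ud/2\rceil$ repeats. This has probability at most $\binom{ud}{r}M^{-r}\le e^{-r}\le N^{-3\gamma}$. There are at most $N^{2\gamma}$ choices of $(A,A_0)$. ∎

## S4. Superposing wirings on shared nodes

**Proposition S4.** There is a constant $C_0\ge1$ such that the following holds for sufficiently large $\gamma$. Let $\gamma\le N\le\gamma^2$, and let $q$ be an integer with $C_0\gamma^{1/L}\le q\le\gamma^{1/(L-1)}$. Then there is a network of width $O(\gamma q)$ in which every multitask of size $\gamma$ has a clean routing of all but at most
$$m_*=3C_1\gamma\log\gamma/q$$
of its tasks.

*Proof.* Let $s_*$ be the largest integer with $\gamma2^{-s_*}\ge m_*$. For each $0\le s\le s_*$, put $m=\gamma2^{-s}$. We build a stage with the following property:

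> For every multitask $T$ of size $\gamma$ and every $S\subseteq T$ with $|S|\le m$, all but at most $m/2$ tasks of $S$ have a clean routing.

The parallel union of the stages then leaves fewer than $m_*$ tasks unrouted.

*Labels and modes.* Let $n=\lfloor\sqrt{\log\gamma}\rfloor$, $Z=\mathbb Z_{13}^n$ and $P=|Z|/13$. A *mode* is a vector in $\{0,1\}^n$ with exactly twelve ones. There are $\binom n{12}=\Omega(\log^6\gamma)$ modes, whereas $|Z|=\gamma^{o(1)}$. For modes $v$ and $v'$,
$$v\cdot v'\equiv12\pmod{13}\quad\Longleftrightarrow\quad v=v'.\tag{S3}$$

*Parameters.* Put $\sigma=1+\min\{s,s_*-s\}$. Since $s_*\le\log_2\gamma$, we have $\sigma\le\log\gamma$. Set
$$a=\Big\lceil\frac q{\sigma^2|Z|}\Big\rceil,\qquad d=2a|Z|,\qquad K=a+\Big\lfloor\frac{16Lm}{Pq^{L-2}}\Big\rfloor .$$
Then $2q/\sigma^2\le d\le4q/\sigma^2$ and $Kq^{L-2}\ge16Lm/P$. Using $2^j/(1+j)^2\ge4/9$ with $j=s_*-s$, we obtain
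$$md\ge\tfrac89m_*q\ge C_1\gamma\log N .$$

*Nodes.* Take the maps of Lemma S3. Let $V_1=[d]\times[M\gamma]$, and join input $i$ to the nodes $(b,h_b(i))$ for $b\in[d]$. Divide $[d]$ into groups of size $2a$ indexed by $Z$, and label the node $(b,\xi)$ by the group of $b$. Each input then has $2a$ neighbours of each label. Construct $V_L$ in the same way for the outputs. Give each remaining hidden layer $Kq^{L-1}$ nodes of each label.

*Edges.* For every mode $v$ and every $z\in Z$ with $z\cdot v=0$, install a $(K,q)$-switchboard on the nodes that have label $z+jv$ in layer $V_j$, for $j=1,\dots,L$. Different switchboards use independent attachments. The edge set between hidden layers is the union of all their edges.

The $P$ switchboards of a mode $v$ are disjoint. Their nodes in $V_j$ have labels $y$ with $y\cdot v=12j$ in $\mathbb Z_{13}$. An edge installed by mode $v'$ changes $y\cdot v$ by $v'\cdot v$. By (S3), it can join two nodes used by mode $v$ only if $v'=v$. Hence **the nodes used by a mode induce exactly the disjoint union of its $P$ switchboards.**

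*Routing in one mode.* Fix $T$, $S$ and $v$. Call a task *healthy* if each of its terminals has at most $\eta d$ neighbours that are not clean for $T$. By Lemma S3, fewer than $m/4$ tasks are unhealthy.

Process the healthy tasks of $S$ in a fixed order. For each, reveal the mode-$v$ attachments of its clean ports. Choose a route between these ports that avoids the buses already used, if one exists. Different tasks have different clean ports, so the new attachments are independent of the past. The chosen routes form a clean routing.

A terminal of a healthy task has fewer than $a$ clean ports in at most $\eta d/a=P/8$ switchboards. At most $P/4$ switchboards carry more than $4m/P$ earlier routes. In at least $P/2$ switchboards, therefore, both terminals have at least $a$ clean ports and at most $4Lm/P\le Kq^{L-2}/4$ buses are occupied.

By Lemma S2 and independence between switchboards, the task fails with conditional probability at most $e^{-R}$, where
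$$R=\frac{Pa^2}{128K}\ge c\min\Big\{d,\ \frac{q^L}{\sigma^4m}\Big\}.$$
Here we used $Pa=d/26$, and $c>0$ depends only on $L$. The second entry of the minimum is at least $C_0^L2^s/(1+s)^4$. Thus $R\ge8$ once $C_0$ and $\gamma$ are large. Also $Rm\ge c\gamma/\log^4\gamma$. By (S2), the mode leaves more than $m/2$ tasks of $S$ unrouted with probability at most $\exp(-c\gamma/(8\log^4\gamma))$.

*Choosing a mode.* The attachments of different modes are independent. All modes therefore fail on $(T,S)$ with probability $\exp(-\Omega(\gamma\log^2\gamma))$. There are at most $N^{2\gamma}2^\gamma\le\gamma^{5\gamma}$ pairs $(T,S)$. So some choice of attachments gives a successful mode for every pair, and this is the required stage.

*Width.* The outer hidden layers have $M\gamma d=O(\gamma q/\sigma^2)$ nodes. Since $q^{L-1}\le\gamma$, the others have
$$|Z|Kq^{L-1}=O(dq^{L-1}+mq)=O(\gamma q/\sigma^2+mq)$$
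nodes. Over all stages, $\sum\sigma^{-2}\le\pi^2/3$ and $\sum m\le2\gamma$. The total width is $O(\gamma q)$. ∎

## S5. Executing every multitask

We prove the upper bounds in Theorem 3 for $L\ge2$.

**Many terminals.** Take $t=\lceil24\gamma\log N\rceil$ parallel channels. Each has $8\gamma$ nodes per hidden layer, with consecutive hidden layers completely joined. In each channel, join every terminal to one uniform node of the adjacent layer.

Fix a task of a multitask. Both of its end nodes in a channel are clean with probability at least $3/4$, independently across channels. This holds in at least $t/2\ge\gamma$ channels, except with probability $e^{-t/8}\le N^{-3\gamma}$. By a union bound, one wiring has this property for all tasks of all multitasks. We can then assign distinct clean channels greedily.

Thus $W_L=O(\gamma^2\log N)$. This settles $N>\gamma^2$, where $F_L=\gamma^2$, and also bounded $\gamma$.

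From now on, $\gamma$ is large and $N\le\gamma^2$. We apply Proposition S4 and route the remaining tasks in a parallel part whose end nodes are all private, hence always clean.

**Private stages.** Put $\lambda=4096\log\gamma$. Take one $(K,D)$-switchboard with $a$ private ports per terminal, where
$$a\le K,\qquad KD^{L-2}\ge4Lm,\qquad a^2\ge\lambda K.\tag{S4}$$
Route a multitask of size at most $m$ greedily, where $m\ge1$. By Lemma S2 and (S2), more than $m/2$ tasks remain with probability at most $\gamma^{-8m}$. There are at most $\gamma^{5m}$ such multitasks, so one wiring works for all of them. Using $m=m_*,m_*/2,\dots$, a total of $O(\log\gamma)$ such stages leaves no task unrouted.

**Two hidden layers.** Choose $q=\lceil\max\{C_0\gamma^{1/2},N^{2/3}\gamma^{-1/3}\}\rceil\le\gamma$. Then $\gamma q=O(\gamma^{3/2}+F_2)$. Satisfy (S4) with
$$a=\Big\lceil\lambda+\sqrt{\lambda\lceil8m\rceil}\,\Big\rceil,\qquad K=\max\{a,\lceil8m\rceil\}.$$
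The private stages have total width $O(N\log^2\gamma+N\sqrt{\gamma/q}\,\log\gamma)$. Both $N$ and $N\sqrt{\gamma/q}$ are at most $(N\gamma)^{2/3}=F_2$, as required.

**Three hidden layers.** Choose $q=\lceil C_0\gamma^{1/3}\rceil$. Satisfy (S4) with $D=\lceil m_*/\log^2\gamma\rceil$ and $a=K=\lceil\lambda+12m/D\rceil$. The values of $K$ sum to $O(\log^2\gamma)$. The private stages thus use $O(N\log^2\gamma)$ nodes in the outer hidden layers, and $O(D^2\log^2\gamma)=O(\gamma^{4/3})$ in the middle layer.

**Four or more hidden layers.** We use induction on $L$. Choose
$$q=\lceil C_0\gamma^{1/L}\rceil,\qquad\varepsilon=\frac{L-3}{L(L-1)},\qquad H=\lceil\gamma^{1-1/L+\varepsilon}\rceil\le\gamma .$$
Then $m_*/H\le\gamma^{-\varepsilon/2}$ and $H^{1+1/(L-2)}=O(\gamma^{1+1/L})$. By Theorem 3 at depth $L-2$, some network $G'$ with $H$ inputs, $H$ outputs and width $O(H^{1+1/(L-2)})$ executes all its multitasks. Use its hidden layers as $V_2,\dots,V_{L-1}$.

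Give each of our inputs $a=\lceil8/\varepsilon\rceil$ private nodes in $V_1$. Each node copies the neighbourhood of an independent uniform input of $G'$. The probability that, for some $u\le m_*$, some $u$ inputs make all their choices within a set of size $u$ is at most
$$\sum_{1\le u\le m_*}(NH)^u(u/H)^{au}\le\sum_{u\ge1}\gamma^{-u}<1.$$
Fix choices for which this does not happen. By Hall's theorem, any set of at most $m_*$ inputs can select copies of distinct inputs of $G'$. Treat the outputs in the same way.

The remaining tasks now correspond to a multitask of $G'$, and its independent routes extend to routes for them. The total width is $O(\gamma^{1+1/L}+N)$. This completes Theorem 3. ∎

**Proof of Corollary 4.** For $L=1$, use (S1) and the tensor product. For $L\ge2$ and $\gamma=N$, we have $F_L\log^2N=O(N^{1+1/L})$, so Theorem 3 applies.

For the matrix statement take $L=2$. Since all terminals are active, only private nodes are used. Order the private nodes of $V_1$ and $V_2$ by their terminals. The adjacency matrix between these two sets contains every permutation matrix in order, and we pad it with zeros to make it square. Conversely, a $W\times W$ matrix with this property satisfies $\binom WN^2\ge N!$, so $W\ge(N/e)^{3/2}$. ∎

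## S6. Effective capacity of deep networks

Let $2\le\gamma\le N$ and $N'=\lceil\gamma^{1+1/(3L)}\rceil$. At $(N',\gamma)$ we have $F_2=O(\gamma^{13/9})$, and $F_L\le N'$ for $L\ge3$. Theorem 3 therefore gives a network $G'$ of width $O(\gamma^{1+1/L})$, with $N'$ inputs and outputs, that executes every multitask of size $\gamma$.

Take $6L$ parallel copies of its hidden layers. In each copy, map our inputs and outputs independently and uniformly to those of $G'$. Give each terminal the neighbourhood of its image.

Fix a multitask $T$ of size $\gamma$. A task is *isolated* in a copy if neither of its terminals shares an image with another terminal of $T$. Apply completion in $G'$ to the images of all terminals of $T$. It shows that the isolated tasks have a clean routing in that copy. So $T$ is executable if each task is isolated in some copy.

A task fails to be isolated in one copy with probability at most $2\gamma/N'\le2\gamma^{-1/(3L)}$. Hence $T$ fails with probability at most
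$$\gamma\big(2\gamma^{-1/(3L)}\big)^{6L}=2^{6L}/\gamma .$$
By averaging, some network of width $O(\gamma^{1+1/L})$ has $p_\gamma\ge1-2^{6L}/\gamma$.

Take $\gamma=\min\{N,\lfloor c\kappa\rfloor\}$, with $c$ small enough that the width is at most $W$. If $\gamma\ge2^{6L+1}$, then $\Phi_L\ge\gamma/2$. Otherwise $\Phi_L\ge1$ suffices. This completes Theorem 1(a). ∎

## S7. Effective capacity with fixed routes

**Upper bound.** Let $u=\lceil9\kappa\rceil$, so that $2u\le N$. Draw a uniform multitask $T$ of size $2u$. By (S1), it contains an executable subset of size $u$ with probability at most $4^u(e/9)^{2u}\le2^{-u}$.

Suppose it contains none. A maximal matching of $G_D[T]$ leaves an independent set uncovered, and this set has fewer than $u$ tasks. The matching thus has more than $u/2$ edges.

Draw a uniform $\gamma$-subset of $T$, where $2\le\gamma\le2u$. The number of matching edges it contains has mean $\mu\ge\gamma(\gamma-1)/(8u)$. The indicators of these edges are pairwise negatively correlated, so the variance is at most $\mu$. The subset contains no such edge with probability at most $1/\mu$.

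Unconditionally, the subset is a uniform multitask of size $\gamma$. Its expected reward under fixed routes is therefore at most
$$\min\Big\{\gamma,\ 2u\,2^{-u}+\frac{8u}{\gamma-1}\Big\}=O(\sqrt\kappa).$$
For $\gamma=1$ the reward is at most 1, and by (S1) the same holds for $\gamma>2u$.

**Lower bound.** Let $D=\lfloor W^{1/(L+1)}\rfloor$, and take bus levels $U_0,\dots,U_L$, each a copy of $[D]^L$. Give $V_j$ one node for each pair in $U_{j-1}\times U_j$ that agrees outside digit $j$. This uses $D^{L+1}\le W$ nodes. Attach each input to an independent uniform bus of $U_0$, and each output to one of $U_L$. Join nodes of consecutive layers when they share a bus.

Every task has a unique route, whose bus at each level is uniform. Two tasks of a multitask have independent buses, so they share a bus with probability at most $(L+1)/D^L$. Otherwise their routes are independent.

Take $\gamma=\max\{1,\lfloor\sqrt{D^L/(L+1)}\rfloor\}\le N$. By a union bound and averaging, some wiring executes at least half of all multitasks of this size. Since $D^L\asymp\kappa$, this proves Theorem 2. ∎

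## References

[1] G. Petri, S. Musslick, B. Dey, K. Özcimder, D. Turner, N. K. Ahmed, T. L. Willke and J. D. Cohen, Topological limits to parallel processing capability of network architectures, arXiv:1708.03263.

[2] N. Alon, J. D. Cohen, B. Dey, T. Griffiths, S. Musslick, K. Özcimder, D. Reichman, I. Shinkar and T. Wagner, A graph-theoretic approach to multitasking, NIPS (2017), arXiv:1611.02400.

[3] N. Alon, J. D. Cohen, T. L. Griffiths, P. Manurangsi, D. Reichman, I. Shinkar, T. Wagner and A. Yu, Multitasking capacity: hardness results and improved constructions, arXiv:1809.02835.

[4] N. Pippenger and A. C.-C. Yao, Rearrangeable networks with limited depth, SIAM J. Algebraic Discrete Methods 3, 411 (1982).

[5] W. H. Kautz and R. C. Singleton, Nonrandom binary superimposed codes, IEEE Trans. Inf. Theory 10, 363 (1964).

[6] A. G. D'yachkov and V. V. Rykov, Bounds on the length of disjunctive codes, Probl. Peredachi Inf. 18(3), 7 (1982).

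[7] D. R. Stinson, R. Wei and L. Zhu, Some new bounds for cover-free families, J. Combin. Theory A 90, 224 (2000).

[8] M. Aldridge, Individual testing is optimal for nonadaptive group testing in the linear regime, IEEE Trans. Inf. Theory 65, 2058 (2019).

[9] J. Komlós and A. G. Greenberg, An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels, IEEE Trans. Inf. Theory 31, 302 (1985).

[10] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky, Monotonicity testing over general poset domains, STOC (2002).

[11] N. Alon, A. Moitra and B. Sudakov, Nearly complete graphs decomposable into large induced matchings and their applications, arXiv:1111.0253.

[12] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).
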